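# Best Responses of Typical Agents in Bayesian Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian strategic classification, an agent holds a belief over classifiers and moves to maximize her probability of acceptance minus her cost. For a belief over $n$ linear classifiers in high dimension, the known exact algorithms take time exponential in $n$. Hardness results, however, build the belief around one agent, whereas in the model a whole population shares it. We ask how hard a single belief can be for the *typical* member of a population.

We answer this question for every $p$-norm cost. The belief and the dimension are arbitrary. Only the agent's location is random, for instance Gaussian. The time needed for an exact best response is $\exp(n^{\alpha+o(1)})$, where $\alpha=1/2$ for $p=1$, $\alpha=p/(p+2)$ for $1<p\le2$, and $\alpha=1$ for $p>2$. For $p\le2$ we also give an approximation scheme that is polynomial in both $n$ and the dimension, and we determine its optimal dependence on the error $\varepsilon$. For the Euclidean cost this is $\exp(\tilde\Theta(1/\varepsilon))$. For $p>2$ no such scheme exists. The lower bounds assume the randomized exponential time hypothesis or its gap version.

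## 1 Introduction

A loan applicant who does not know her bank's scoring rule has to prepare for many rules at once. She must decide which of them are worth satisfying, and then find the cheapest way to do so. Cohen et al. (2024) formalize this situation by giving the agents of strategic classification (Hardt et al., 2016) a common prior over classifiers. The learner may narrow this prior by releasing a set that contains the deployed classifier.

Uncertainty makes the agent's task computationally nontrivial. Cohen et al. show that responding to $n$ arbitrary classifiers can require $\Omega(2^n/\sqrt n)$ calls to a projection oracle. For linear classifiers in $\mathbb R^d$ they give an algorithm with $O(n^d)$ calls, which is no better than exhaustive search once $d\ge n$. One might conclude that a learner with many features is protected by the difficulty of gaming.

Yet their hard instance is arranged around one agent at the origin, and the learner announces a single set to everyone. This raises a question: *can one belief be hard for a substantial part of a population, and if so, how hard?*

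**Summary of contributions:**

- We determine the complexity of best responding for a typical agent. The table gives the logarithm of the running time, up to polylogarithmic factors and apart from a $\mathrm{poly}(n,d)$ overhead in time. Each expression is both an upper bound and a conditional lower bound.

| Cost | Exact response | Additive error $\varepsilon$ |
|---|---|---|
| $1$-norm | $n^{1/2}$ | $\varepsilon^{-1}$ |
| $p$-norm, $1<p\le2$ | $n^{p/(p+2)}$ | $\varepsilon^{-p/2}$ |
| $p$-norm, $2<p\le\infty$ | $n$ | NP-hard for a constant $\varepsilon$ |
| Hard $p$-norm budget, $1\le p\le2$ | $n^{p/(p+1)}$ | $\varepsilon^{-p}$ |

- Our main structural result is unconditional. For $1<p\le2$, the best response of all but a $1/n$ fraction of agents lies on only $\tilde O(n^{p/(p+2)})$ linearly independent decision boundaries (Theorem 3.6). This bound is tight up to logarithms (Remark 3.3).
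- For the lower bounds, we construct a single belief under which a constant fraction of a Gaussian population must solve the same 3-SAT instance (Theorem 3.1).

In particular, for $p\le2$ no release of linear classifiers makes approximate gaming intractable for such a population. For every $p>2$, some beliefs do.

**Related Work.** The closest work is Cohen et al. (2024), whose model and oracle we use. With a hard budget, best responding is the problem of attacking a mixture of linear classifiers. Perdomo and Singer (2019) show that this problem is NP-hard and solve it by enumerating $2^n$ regions. Both problems are variants of maximum feasible subsystem (Amaldi and Kann, 1995). Hikri and Rosenfeld (2026) compute best responses efficiently for agents who insist on passing every released classifier, which is a convex problem.

Our population model follows smoothed analysis (Spielman and Teng, 2004), but leaves the constraints unperturbed. Related results on learning halfspaces avoid exponential dependence on the dimension by weakening the benchmark, through a margin (Ben-David and Simon, 2000; Diakonikolas et al., 2019) or through noise on the examples (Chandrasekaran et al., 2024). An agent who moves stops exactly on a decision boundary, so she has no margin. We compete with her true optimum.

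Kabluchko (2020) counts the chambers of an arrangement by the dimension of the face nearest to a generic point. We need counts that also reflect distance. Our sampling steps use ideas of Haussler and Welzl (1987), Clarkson (1995), and Bousquet et al. (2020).

## 2 Model

**Agents and Beliefs.** A classifier is a closed halfspace $h(z)=\mathbf 1[w^\top z\ge b]$ in $\mathbb R^d$, with $w\ne0$. The belief $P$ is an arbitrary distribution over $n$ classifiers, such as the posterior $\pi|_H$ after a release $H$. An agent at $x$ who moves to $z$ has utility
$$u_x(z)=\Pr_{h\sim P}[h(z)=1]-c(x,z).$$
A *best response* maximizes $u_x$. An *$\varepsilon$-best response* comes within $\varepsilon\in(0,1)$ of the maximum.

A set $I$ of classifiers is *independent* if its normals are linearly independent. We then write $E_I$ for the span of the normals and $A_I$ for the intersection of the boundaries, with $A_\emptyset=\mathbb R^d$. We write $\Pi_E$ for orthogonal projection onto $E$, and $B_p$ for the unit ball of $\ell_p^d$. Distances are measured in $\ell_p$. Implicit constants, and the powers of logarithms hidden by a tilde, may depend on $p$.

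**Costs and the Oracle.** We study the norm cost $c_p(x,z)=\|z-x\|_p$ and the budget cost $b_p(x,z)=\mathbf 1[\|z-x\|_p>1]$. More generally, a cost $c\ge0$ has *$\ell_p$-reach one* if $c(x,x)=0$, if $c(x,z)\ge1$ outside $x+B_p$, and if $c(x,\cdot)$ attains its minimum on every nonempty closed polyhedron.

As in Cohen et al., an oracle takes a region defined by prescribing the values of some classifiers. It returns the infimum of the cost on that region, together with a minimizer when all prescribed values are $1$. For $c_p$ this is a convex program. Our algorithms use polynomially many real arithmetic operations per oracle call.

**A Model of Typical Agents.** We assume that the population does not concentrate near any affine subspace.

**Definition 2.1 (Spread Population).** For $\kappa\ge1$, a distribution $D$ is *$\kappa$-spread* if, for every subspace $E$ of dimension $j\ge1$, the projection $\Pi_Ex$ of $x\sim D$ has density at most $(\kappa/(\pi e))^j$.

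**Example 2.2.** Adding independent $\mathcal N(0,\sigma^2I)$ noise to any population makes it $\max(1,4/\sigma)$-spread. A population with independent features of density at most $K$ is $\max(1,13K)$-spread, because its $j$-dimensional marginals have density at most $(\sqrt2K)^j$ (Livshyts et al., 2015). Neither bound depends on $d$.

The next lemma is the source of the threshold at $p=2$.

**Lemma 2.3.** *If $1\le p\le2$ and $\dim E=j\ge1$, then $\mathrm{vol}_j(\Pi_EB_p)\le(\pi e\,j^{-1/p})^j$.*

*Proof.* Let $p'\ge2$ be the conjugate exponent. The polar of $\Pi_EB_p$ within $E$ is $B_{p'}\cap E$. By Meyer and Pajor (1988), and Vaaler (1979) for $p'=\infty$, this section has at least the volume of the unit ball of $\ell_{p'}^j$. That ball contains a cube of volume $(2j^{-1/p'})^j$. By the Blaschke–Santaló inequality, the volumes of a symmetric convex body and its polar have product at most the squared volume of the Euclidean unit ball, which is at most $(2\pi e/j)^j$. Dividing gives the claim. ∎

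## 3 The Typical Agent's Best Response Problem

Section 3.1 proves the lower bounds. Section 3.2 matches them for $c_1$ and for budgets, and Section 3.3 matches them for $c_p$ with $1<p\le2$. For $p>2$, the matching algorithm is exhaustive search over the $2^n$ subsets of classifiers.

### 3.1 Computational Hardness for Gaussian Populations

Consider 3-CNF formulas with $N$ variables and at most $N$ clauses. *Randomized ETH* states that, for some $\eta>0$, no bounded-error algorithm decides their satisfiability in time $O(2^{\eta N})$. This form follows from the usual one by sparsification (Impagliazzo et al., 2001) and padding. *Randomized Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017) states the same under a promise: either the formula is satisfiable, or every assignment violates at least $\eta N$ clauses. By the PCP theorem (Arora et al., 1998), this promise problem is NP-hard for some $\eta>0$.

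In this subsection, an algorithm is a randomized Turing machine that receives a rational belief and may read bits of $x$. It need only report which classifiers its response passes.

**Theorem 3.1.** *There is $\delta_0>0$ such that the following holds for algorithms that, on every belief, succeed with probability at least $1-\delta_0$ over $x\sim\mathcal N(0,I_d)$ and their own coins.*

1. *Let $\gamma=1$ for $c_1$, let $\gamma=p/2$ for $c_p$ with $1<p\le2$, and let $\gamma=p$ for $b_p$ with $1\le p\le2$. For some constant $C$, randomized ETH rules out exact best responses in time $\exp(n^{\gamma/(\gamma+1)}/\log^Cn)\,\mathrm{poly}(d)$. Randomized Gap-ETH rules out $\varepsilon$-best responses in time $\exp(\varepsilon^{-\gamma}/\log^C(1/\varepsilon))\,\mathrm{poly}(n,d)$.*
2. *For $c_p$ with $2<p\le\infty$, randomized ETH rules out exact best responses in time $2^{o(n)}\mathrm{poly}(d)$. For some constant $\varepsilon>0$, there is no polynomial-time algorithm for $\varepsilon$-best responses unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

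We first repeat a formula periodically, so that every agent in a large box is near a copy. To give a hyperplane *weight* $\mu$ means to put mass $\mu$ on each of the two closed halfspaces it bounds. Every point then collects $\mu$, and points on the hyperplane collect another $\mu$.

Fix a spacing $s\in(0,1]$ and a window $R\ge1$, and set
$$\mu=\frac{s}{640NR},\qquad \tau=\frac{\mu}{16N},\qquad G=s\mathbb Z\cap[-2R,2R].$$
We may assume that no clause repeats a variable. Let $\deg(i)$ be the number of occurrences of variable $i$. Take the following hyperplanes in $\mathbb R^N$.

- For each variable $i$ and each $g\in G$, take $y_i=g$ and $y_i=g+\tau$, both with multiplicity $\deg(i)+1$.
- Represent a positive literal by $y_i$ and a negative literal by $\tau-y_i$. For each clause, each $g\in s\mathbb Z\cap[-6R,6R]$ and each $j\in\{1,2,3\}$, take the hyperplane on which the clause's literals sum to $g+j\tau$.

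There are at most $80NR/s$ hyperplanes, counted with multiplicity. Giving each weight $\mu$ uses mass at most $1/4$.

Let $T(y)$ count the hyperplanes through $y$, and let $\mathrm{Off}(y)=\{i:y_i\notin G+\{0,\tau\}\}$. Decode $y$ by setting variable $i$ to true exactly when $y_i\in G+\tau$, and let $\mathrm{sat}(y)$ count the clauses this assignment satisfies. A clause contributes at most $1$ to $T(y)$. If none of its variables is in $\mathrm{Off}(y)$, it contributes exactly when it is satisfied. With $T_0=\sum_i(\deg(i)+1)$, this gives
$$T(y)\le T_0+\mathrm{sat}(y)-|\mathrm{Off}(y)|,\tag{1}$$
with equality when $\mathrm{Off}(y)=\emptyset$.

These rewards may be too small to pay for moving to the grid. We therefore add a *frame*, whose purpose is to make that movement almost free. It consists of $\mathrm{polylog}(N)$ weighted hyperplanes of total mass at most $1/4$, and one *anchor* halfspace, which receives all remaining mass. The anchor thus has mass at least $1/2$. Let $F(z)$ be the mass of the frame classifiers that $z$ passes. The next lemma is proved in Appendix A.

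**Lemma 3.2 (Frames).** *For each cost in Theorem 3.1 and all large $N$, one can construct $s$, $R$, a surjective linear map $y:\mathbb R^d\to\mathbb R^N$ and a frame in time $\mathrm{poly}(N)$. In case 1, $s=\tilde\Theta(N^{-1/\gamma})$ and $R=O(\sqrt{\log N})$. In case 2, $s=R=1$.*

*For all $x$ in a set $X$ whose Gaussian measure is at least an absolute constant, we have $\|y(x)\|_\infty\le R$, and there is a number $W$ with the following properties. Here $\hat y\in G^N$ is a nearest grid point to $y(x)$.*

*(A) Each $y'$ with $\|y'-\hat y\|_\infty\le\tau$ equals $y(z)$ for some $z$ with $F(z)-c(x,z)\ge W-\mu/8$.*

*(B) Every $z$ satisfies $F(z)-c(x,z)\le W+\mu/8+\mu|\mathrm{Off}(y(z))|/2$.*

*Proof of Theorem 3.1.* Let $P$ consist of the frame and the formula's hyperplanes, pulled back through $y$. Up to an additive constant,
$$u_x(z)=F(z)-c(x,z)+\mu T(y(z)).$$
Let $\mathrm{OPT}$ be the largest number of simultaneously satisfiable clauses, and let $x\in X$. Apply (A) to the point obtained from $\hat y$ by adding $\tau$ on the true variables of an optimal assignment. This gives a response of value at least $W-\mu/8+\mu(T_0+\mathrm{OPT})$. By (B) and (1), every $z$ within $\varepsilon\ge0$ of the optimum therefore satisfies
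$$\mathrm{OPT}-\mathrm{sat}(y(z))+\tfrac12|\mathrm{Off}(y(z))|\le\frac{\varepsilon}{\mu}+\frac14.\tag{2}$$
If $\varepsilon<\mu/4$, the decoded assignment is optimal. If $\varepsilon=\eta\mu N/2$ and the formula is satisfiable, the assignment violates fewer than $\eta N$ clauses. In both cases it can be read from the classifiers that $z$ passes.

Choose $\delta_0$ so that $\Pr[X]\ge2\delta_0$. Run the supposed algorithm on $O(1/\delta_0)$ independent Gaussian agents, generating their bits on demand, and keep the best assignment. Each run is a successful run on a member of $X$ with probability at least $\delta_0$. Hence we decide satisfiability, or its gap version, with bounded error.

In case 1, $n=\tilde O(N^{1+1/\gamma})$ and $\eta\mu N/2=\tilde\Theta(N^{-1/\gamma})$. The stated running times are then $2^{o(N)}$ for large $C$. In case 2, $n=O(N)$ and $\eta\mu N/2$ is a constant. ∎

**Remark 3.3.** By (2), every exact best response of an agent in $X$ has $\mathrm{Off}(y(z))=\emptyset$. It therefore lies on $N=\tilde\Omega(n^{\gamma/(\gamma+1)})$ independent boundaries. This conclusion needs no complexity assumption.

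### 3.2 A Subexponential Algorithm for Costs of Bounded Reach

Our first algorithm is the region-splitting algorithm of Cohen et al. with a pruning rule added.

> **Algorithm 1.** Given a list $S$ of classifiers, split $\mathbb R^d$ by one member of $S$ at a time. Discard every region whose infimum cost is at least $1$. For each final region, find a cheapest point passing the members of $S$ that are positive on that region. Return the point of highest utility under $P$.

**Theorem 3.4.** *Let $1\le p\le2$, let $c$ have $\ell_p$-reach one, and let $x$ be drawn from a $\kappa$-spread population.*

1. *On the support of $P$, Algorithm 1 returns a best response, using $\exp(O((\kappa n)^{p/(p+1)}))$ oracle calls in expectation.*
2. *On $O(\kappa^p/\varepsilon^{p+1})$ independent samples from $P$, it returns an $\varepsilon$-best response with probability at least $1-\varepsilon$, using $\exp(O((\kappa/\varepsilon)^p))$ calls in expectation.*

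Let $\Phi_S(x)$ be the number of patterns $(h(z))_{h\in S}$ with $z\in x+B_p$.

**Lemma 3.5.** *For any fixed list $S$ of $m$ classifiers, $\mathbb E\,\Phi_S(x)\le\exp(2(\kappa m)^{p/(p+1)})$.*

*Proof.* A family of binary patterns has no more members than it has shattered index sets (Pajor, 1985). Suppose $I$ is shattered. Let $Y$ be the image of $x+B_p$ under $z\mapsto(w_i^\top z-b_i)_{i\in I}$. For any $\lambda\in\mathbb R^I$, shattering gives a point $y\in Y$ with $y_i<0$ exactly when $\lambda_i>0$. Then $\lambda^\top y\le0$, and the inequality is strict if some $\lambda_i>0$.

It follows that the compact convex set $Y$ cannot be strictly separated from $0$, so $0\in Y$. It also follows that $I$ is independent. Indeed, a dependence $\sum\lambda_iw_i=0$ with some $\lambda_i>0$ would make $\lambda^\top y$ constant on $Y$, and hence zero.

Thus $\mathrm{dist}(x,A_I)\le1$. This places $\Pi_{E_I}x$ in a fixed translate of $\Pi_{E_I}B_p$. For $|I|=j$, Lemma 2.3 bounds the probability of that event by $(\kappa j^{-1/p})^j$. Since $j^j\ge j!$,
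$$\mathbb E\,\Phi_S\le\sum_{j\ge0}\frac{(\kappa m)^j}{(j!)^{1+1/p}}\le\Bigg(\sum_{j\ge0}\frac{(\kappa m)^{jp/(p+1)}}{j!}\Bigg)^{1+1/p}\le\exp\big(2(\kappa m)^{p/(p+1)}\big).\qquad∎$$

*Proof of Theorem 3.4.* Every retained region meets $x+B_p$. The algorithm therefore makes $O(|S|\Phi_S(x))$ calls, and Lemma 3.5 gives both bounds on the number of calls.

Since $u_x(x)\ge0$, some best response $z^*$ has cost less than $1$. Its region is retained. The candidate $z$ for that region costs no more than $z^*$, so it lies in $x+B_p$. Put $V(z)=\{h:h(z^*)=1,\ h(z)=0\}$. Then $V(z)$ contains no member of $S$, and $u_x(z)\ge u_x(z^*)-P(V(z))$. This proves part 1.

For part 2 we use double sampling. Let $m=|S|\ge8/\varepsilon$. By Chebyshev's inequality, a set of mass greater than $\varepsilon$ receives at least $\varepsilon m/2$ of $m$ fresh samples with probability at least $1/2$. After a random permutation of all $2m$ samples, any fixed subset of at least that size avoids the first half with probability at most $2^{-\varepsilon m/2}$.

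Given $x$, the trace of $V(z)$ on the samples is determined by the pattern of $z$. Hence the probability that some $V(z)$ with $z\in x+B_p$ has mass greater than $\varepsilon$ and avoids $S$ is at most
$$2\exp\big(2(2\kappa m)^{p/(p+1)}\big)\,2^{-\varepsilon m/2}.$$
For $m=\lceil C\kappa^p/\varepsilon^{p+1}\rceil$ with $C$ large, this is at most $\exp(-(\kappa/\varepsilon)^p)\le\varepsilon$. ∎

### 3.3 A Faster Algorithm for $p$-Norm Costs with $1<p\le2$

For these costs, the algorithm can ignore most reachable regions.

> **Algorithm 2.** Given a list $S$ and an integer $k$, find the cheapest point passing $I$ for each feasible $I\subseteq S$ with $|I|\le k$. Return the point of highest utility under $P$.

**Theorem 3.6.** *Let $c=c_p$ with $1<p\le2$, and let $x$ be drawn from a $\kappa$-spread population. Fix any measurable choice $z^*=z^*(x)$ of best response.*

1. *With probability at least $1-1/n$, the normals of all boundaries through $z^*$ span a space of dimension at most*
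$$k=O\big((\kappa^2n)^{p/(p+2)}\log^{2/(p+2)}(2\kappa n)\big).$$
*In that event, Algorithm 2 on the support of $P$ returns a best response. It uses at most $(n+1)^k$ oracle calls.*
2. *On a sample of size $\mathrm{poly}(\kappa/\varepsilon)$ from $P$, with a suitable $k$, Algorithm 2 returns an $\varepsilon$-best response with probability at least $1-\varepsilon$. It uses $\exp(O(\kappa^p\varepsilon^{-p/2}\log^2(2\kappa/\varepsilon)))$ calls.*

The idea is to alternate between two estimates. A sample of $m$ classifiers with $k$ binding constraints predicts the response to within about $k/m$ in utility. By curvature, it then predicts the location to within $r\approx\sqrt{k/m}$. Conversely, a movement of length $r$ can bind only about $(mr)^{p/(p+1)}$ further constraints. The two estimates balance at $k\approx m^{p/(p+2)}$. The obstacle is that the predicted point lies on boundaries, so its distribution is not spread. Lemma 3.9 handles this.

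For a list $S$ from the support of $P$, define the following.

- $z_S$ is the nearest point to $x$ that passes every member of $S$ passed by $z^*$.
- $v(S)=P\{h:h(z^*)=1,\ h(z_S)=0\}$ is the mass lost by moving to $z_S$.
- $\rho(S)$ is the rank of the normals of those members of $S$ whose boundaries contain $z_S$.

For an independent set $I$, let $Q_I(x)$ be the nearest point to $x$ in $A_I$. All these nearest points are unique by strict convexity.

**Lemma 3.7.** *For every $x$ and $S$:*

1. *There is an independent $I\subseteq S$, all of whose members $z^*$ passes, with $|I|\le\rho(S)$ and $z_S=z_I=Q_I(x)$.*
2. *$\|z_S-x\|_p\le1$ and $u_x(z_S)\ge u_x(z^*)-v(S)$.*
3. *If $S\subseteq S'$, then $\|z_{S'}-z_S\|_p^2\le2v(S)/(p-1)$.*
4. *If $S$ is the whole support, then $z_S=z^*$.*

*Proof.* The gradient of $\|\cdot-x\|_p^2$ at $z_S$ is a nonnegative combination of the normals of the tight constraints. By Carathéodory's theorem, an independent subset $I$ suffices. The same combination certifies that $z_S$ is optimal over the intersection of the halfspaces in $I$, and over $A_I$. This proves part 1.

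We have $\|z_S-x\|_p\le\|z^*-x\|_p\le1$, which gives part 2. Optimality of $z^*$ gives
$$\|z^*-x\|_p-\|z_S-x\|_p\le v(S).$$
For the whole support $v(S)=0$, so uniqueness gives part 4.

Finally, $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). The point $z_{S'}$ is feasible for the problem defining $z_S$. Therefore
$$(p-1)\|z_{S'}-z_S\|_p^2\le\|z_{S'}-x\|_p^2-\|z_S-x\|_p^2\le\|z^*-x\|_p^2-\|z_S-x\|_p^2\le2v(S).\qquad∎$$

Let $S_m$ consist of the first $m$ terms of an i.i.d. sequence from $P$, independent of $x$. The next proof is the block argument of Bousquet et al. (2020) for stable sample compression.

**Lemma 3.8.** *For every $x$ and all integers $k,m\ge1$,*
$$\Pr[\rho(S_m)\le k\text{ and }v(S_m)>12k/m]\le e^{-k}.$$

*Proof.* We may assume $m>12k$. Divide the sample into $2k$ blocks, each of size at least $m/(4k)$. If $\rho(S_m)\le k$, the set $I$ from Lemma 3.7 lies in a union $U$ of $k$ blocks, and so $z_U=z_{S_m}$. The samples outside $U$, of which there are at least $m/4$, then all avoid $\{h:h(z^*)=1,\ h(z_U)=0\}$.

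For a fixed choice of blocks, those samples are independent of $z_U$. The probability that they avoid this set while $v(U)>12k/m$ is thus at most $e^{-3k}$. There are at most $4^k$ choices of blocks. ∎

**Lemma 3.9.** *Fix at most $M$ classifiers, integers $0\le k'<k$, and $r>0$. Put $t=k-k'$. Consider the event that these classifiers contain independent sets $I,J$ with*
$$|I|\le k',\qquad|J|=k,\qquad\mathrm{dist}(x,A_I)\le1,\qquad\mathrm{dist}(Q_I(x),A_J)\le r.$$
*Its probability is at most*
$$\big(\kappa(M+1)^2\big)^{k'}\left(\frac{e\kappa Mr}{t^{1+1/p}}\right)^t.$$

*Proof.* Fix $I$ and $J$. Since $\dim(E_J\cap E_I^\perp)\ge t$, we can choose a $t$-dimensional subspace $E$ of this intersection.

The displacement $Q_I(x)-x$ depends only on $\Pi_{E_I}x$, and $\Pi_E$ is constant on $A_J$. The first distance condition places $\Pi_{E_I}x$ in a fixed translate of $\Pi_{E_I}B_p$. The second places $\Pi_Ex$ in a translate of $r\,\Pi_EB_p$ determined by $\Pi_{E_I}x$.

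Apply Definition 2.1 to the orthogonal sum $E_I\oplus E$. By Fubini's theorem and Lemma 2.3, the two conditions hold with probability at most $\kappa^{|I|}(\kappa r\,t^{-1/p})^t$. There are at most $(M+1)^{k'}$ choices of $I$, and at most $\binom Mk\le M^{k'}(eM/t)^t$ choices of $J$. ∎

We now combine these lemmas across sample sizes.

**Lemma 3.10.** *Let $q\ge2$, and define*
$$a=q\left(\frac{80e^3\kappa}{\sqrt{p-1}}\right)^p,\qquad m(k)=\big\lceil k(k/a)^{2/p}\big\rceil.$$
*Suppose the integer $k\ge1$ satisfies $\kappa(m(k)+1)^2\le e^{q-1}$. Then each of the following holds with probability at least $1-e^{-q}$.*

1. *$\rho(S_{m(k)})\le k$ and $v(S_{m(k)})\le12(a/k)^{2/p}$.*
2. *$\rho(\mathrm{support}(P))\le k$, provided $n\le m(k)$.*

*Proof.* Let $\mathcal E(k)$ be the event in part 1. If $k\le a$, then $m(k)\le k$, and both parts hold surely.

Let $k>a$, and put $k'=\lfloor k/q\rfloor$, $t=k-k'$ and $M=m(k)$. The hypothesis also holds for $k'$, and
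$$k'\ge\frac{k}{2q},\qquad t\ge\max\{k/2,\ (q-1)k'\},\qquad M\le2k(k/a)^{2/p}.$$
Let $S$ be $S_M$ for part 1 and the support for part 2. In either case, $S$ has at most $M$ members, contains every member of $S_{m(k')}$, and is independent of $x$.

Suppose that $\mathcal E(k')$ holds and $\rho(S)\ge k$. Take $I$ from Lemma 3.7 applied to $S_{m(k')}$, and let $J$ consist of $k$ independent members of $S$ whose boundaries contain $z_S$. By Lemma 3.7, the event of Lemma 3.9 occurs with
$$r=\frac5{\sqrt{p-1}}\left(\frac{2qa}{k}\right)^{1/p}.$$
Our parameters give
$$\big(\kappa(M+1)^2\big)^{k'}\le e^t,\qquad\frac{e\kappa Mr}{t^{1+1/p}}\le\frac{80e\kappa}{\sqrt{p-1}}\left(\frac qa\right)^{1/p}=e^{-2}.$$
Conditioning on the samples and applying Lemma 3.9, we obtain
$$\Pr[\mathcal E(k')\text{ and }\rho(S)\ge k]\le e^{-t}\le e^{-k/2}.$$

For part 1, Lemma 3.8 adds at most $e^{-k}$ to the failure probability, since $12k/M\le12(a/k)^{2/p}$. Either part therefore fails with probability at most $\Pr[\neg\mathcal E(k')]+2e^{-k/2}$. Iterating passes through distinct integers greater than $a$. The total failure probability is at most $\sum_{j>a}2e^{-j/2}\le6e^{-a/2}\le e^{-q}$. ∎

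*Proof of Theorem 3.6.* For part 1, take
$$q=1+\ln\big(\kappa(8n+1)^2\big),\qquad k=\big\lceil a^{2/(p+2)}n^{p/(p+2)}\big\rceil.$$
Then $n\le m(k)\le8n$, so Lemma 3.10 applies, and $e^{-q}\le1/n$. Together with Lemma 3.7(4), it gives the rank bound. By Lemma 3.7(1), $z^*$ is then one of the algorithm's candidates.

For part 2, take $q=C\ln(2\kappa/\varepsilon)$ and $k=\lceil a(12/\varepsilon)^{p/2}\rceil$. Then $m(k)=O(q\kappa^2/\varepsilon^2)$. For large $C$, the hypothesis of Lemma 3.10 holds and $e^{-q}\le\varepsilon$. On $\mathcal E(k)$, Lemma 3.7 shows that $z_{S_{m(k)}}$ is both an $\varepsilon$-best response and a candidate. The number of calls is at most $(m(k)+1)^k$, as claimed. ∎

## Conclusion

Requiring one belief to be hard for a spread population changes the complexity of best responding. Under the Euclidean cost, exact responses take time $\exp(\tilde\Theta(\sqrt n))$, and any fixed accuracy is achievable in polynomial time in every dimension. As a function of $p$, the exponent has two discontinuities. At $p=1$ the cost loses its curvature. Above $p=2$, cheap movements along many coordinates overwhelm the variation between agents.

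Our bounds leave polylogarithmic gaps in the exponent. They also rely on flat decision boundaries, and we do not know whether a comparable result holds for polynomial threshold classifiers.

## References

- E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.*, 1995.
- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. *NIPS*, 2000.
- O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. arXiv:2407.00966, 2024.
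- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian, and J. Ziani. Bayesian strategic classification. arXiv, February 2024.
- I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335, 2019.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- I. Hikri and N. Rosenfeld. Ambiguous strategic classification. arXiv:2606.10137, 2026.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- Z. Kabluchko. An identity for the coefficients of characteristic polynomials of hyperplane arrangements. arXiv:2008.06719, 2020.
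- G. Livshyts, G. Paouris, and P. Pivovarov. On sharp bounds for marginal densities of product measures. arXiv:1507.07949, 2015.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- M. Meyer and A. Pajor. Sections of the unit ball of $\ell_p^n$. *J. Funct. Anal.*, 1988.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.
- J. Perdomo and Y. Singer. Robust attacks against multiple classifiers. arXiv:1906.02816, 2019.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *JACM*, 2004.
- J. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.

## A Missing Proofs of Section 3.1

We prove Lemma 3.2 separately for each cost. Parameters specified only up to constant factors are taken to be powers of two. Except when $p>2$, let $R=\lceil3\sqrt{\ln N}\rceil$. Then $O(N)$ Gaussian coordinates all lie in $[-R,R]$ with probability $1-o(1)$.

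### A.1 Budgets and Norms with $p>2$

The frame is just the anchor $z_0\ge0$, on a coordinate that $y$ does not use. Let $X=\{x:x_0\ge0,\ \|y(x)\|_\infty\le R\}$, and let $W$ be the anchor's mass. Property (B) is immediate. Property (A) requires changing each $y_i$ by at most $s$.

For $b_p$, take $y_i=z_i$ and $s=\Theta(N^{-1/p})$ with $s\le N^{-1/p}$. The required change is then free.

For $c_p$ with $p>2$, take $N$ disjoint blocks of $L^2$ coordinates, and let $y_i$ be the sum of block $i$ divided by $NL$. Then $y_i(x)$ has variance $N^{-2}$, so $\Pr[X]\ge(1-1/N)/2$. Changing every $y_i$ by at most $1$ costs at most $N^{1+1/p}L^{2/p-1}$. This is below $\mu/8$ for some $L=\mathrm{poly}(N)$. ∎

### A.2 A Rounding Gadget

For the remaining costs, the frame will make the agent move along many coordinates at once. Small sideways adjustments then become cheap. We arrange this by rewarding her for rounding a long sum, using binary digits to keep the number of hyperplanes small.

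Take coordinates $\zeta_1,\dots,\zeta_k$ and a linear form $\Sigma$ in other coordinates. The *gadget* with spacing $\lambda\le1$, period $\theta$ and window $R'\ge1$ has $k+1$ families of parallel hyperplanes:
$$\zeta_i=j\lambda\quad(1\le i\le k),\qquad\qquad\Sigma-\frac\theta\lambda\sum_{i=1}^k2^{i-1}\zeta_i=j2^k\theta.$$
In each family, $j$ ranges over the integers with $|j|\le5R'/\lambda$. There are at most $22kR'/\lambda$ hyperplanes in total. A point *satisfies* the gadget if it lies on a hyperplane from every family.

**Claim A.1.** *Every point satisfying the gadget has $\Sigma\in\theta\mathbb Z$. Conversely, suppose that $|\zeta_i(x)|\le R'$ for all $i$ and $|\Sigma(x)|\le2^k\theta$. Then $x$ can satisfy the gadget by moving $\Sigma$ to a nearest multiple of $\theta$ and moving each $\zeta_i$ by at most $2\lambda$, in any prescribed direction.*

*Proof.* The first statement follows from the equations. For the second, consider for each $\zeta_i$ the next two multiples of $\lambda$ in the prescribed direction. The $2^k$ choices give every residue of $\sum_i2^{i-1}\zeta_i/\lambda$ modulo $2^k$. Choose the one that matches the new value of $\Sigma/\theta$. Since $|\zeta_i|\le3R'$ and $|\Sigma|\le2^k\theta$, all the required indices $j$ are in range. ∎

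Below, $F_{\max}$ denotes the value of $F$ at a point that passes the anchor and satisfies every gadget. Both remaining constructions use coordinates $z^+,z^-\in\mathbb R^N$, with $y(z)=(z^+-z^-)/2$. We write the displacement of the pair $(z_i^+,z_i^-)$ as $(t_i+\xi_i,\ t_i-\xi_i)$, so that $\xi=y(z)-y(x)$.

### A.3 Norms with $1<p\le2$

**Construction.** Use coordinates $(z_0,\zeta,z^+,z^-)$, the anchor $z_0\ge0$, and one gadget for $\Sigma=\sum_i(z_i^++z_i^-)$ with window $R$. Set
$$k=\lceil2\log_2N\rceil,\qquad\lambda=\Theta\big((k^2R)^{-1/(p-1)}\big),\qquad\beta=\Theta(\lambda N^{-1/p}),\qquad\theta=2N\beta,\qquad s=\Theta\!\left(\frac{\beta^{2-p}}{NR}\right).$$
Give each gadget hyperplane weight $\nu=\lambda/(176kR)$, for a total mass of at most $1/4$. Choose the implicit constants small enough that
$$8(4k+2)\lambda^p\le\nu,\qquad N\beta^p\le\lambda^p,\qquad32\beta^{p-2}s^2\le\mu/2.\tag{3}$$
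Then $s=\tilde\Theta(N^{-2/p})$. For large $N$, we also have $s\le\beta/12$ and $1\le\theta=o(\sqrt N)$.

Let $X$ consist of those $x\in[-R,R]^d$ with $x_0\in[-1/4,-1/8]$ and $\mathrm{dist}(\Sigma(x),\theta\mathbb Z)\ge\theta/4$. The last condition is independent of $x_0$, and its probability tends to $1/2$. Hence $\Pr[X]$ is bounded below by an absolute constant.

**The benchmark $W$.** Fix $x\in X$, and let $\hat\xi=\hat y-y(x)$, so that $\|\hat\xi\|_\infty\le s/2$. Call $\omega=(z_0,\zeta,\Sigma(z))$ *admissible* if it passes the anchor and satisfies the gadget. Let $C_\omega(\xi)$ be the least cost of a point with the given $\omega$ and $\xi$. This function is convex, even in each $\xi_i$, and $2$-Lipschitz in $\ell_1$. In particular, it is nondecreasing in each $|\xi_i|$. Define
$$\Gamma=\min_{\omega\text{ admissible}}C_\omega(\hat\xi),\qquad W=F_{\max}-\Gamma.$$
We will use the elementary inequality
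$$A-B\le8(A^p-B^p)\qquad\text{for }A\ge B\ge1/8.\tag{4}$$

Move $z_0$ to $0$, apply Claim A.1, and take all $t_i$ equal, so that $|t_i|\le\beta/2$. This shows that
$$\Gamma^p\le|x_0|^p+k(2\lambda)^p+2N\beta^p.$$
By (3) and (4), $\Gamma\le|x_0|+\nu\le1/2$. Property (A) follows from the Lipschitz bound, because $2N\tau=\mu/8$.

**Property (B).** A point that fails the anchor loses at least $1/2\ge\Gamma$ relative to $F_{\max}$. A point that passes the anchor but fails the gadget loses at least $\nu$ and pays at least $|x_0|$. In both cases $F(z)-c(x,z)\le W$.

Now suppose that $z$ has an admissible $\omega$. Write $\mathcal O=\mathrm{Off}(y(z))$, and obtain $\xi'$ from $\hat\xi$ by setting the coordinates in $\mathcal O$ to zero. For $i\notin\mathcal O$, the value $y_i(z)$ is within $\tau$ of the grid, so $|y_i(z)-y_i(x)|\ge|\hat\xi_i|-\tau$. Therefore
$$c(x,z)\ge C_\omega(\xi')-\mu/8.$$

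Let $(t_i)$ attain $C_\omega(\xi')$, and let $\phi(t)=|t|^p$. By optimality, $\phi'(t_i+\xi'_i)+\phi'(t_i-\xi'_i)$ is the same for every $i$. Since $\phi'$ is strictly increasing, any two of the $t_i$ differ by at most $s$. Their mean is $(\Sigma(z)-\Sigma(x))/(2N)$, which has absolute value at least $\beta/4$ because $\Sigma(z)\in\theta\mathbb Z$.

Consequently $|t|\ge\beta/8$ on each interval $[t_i-s/2,\,t_i+s/2]$, and there $\phi''\le16\beta^{p-2}$. With $(t_i)$ held fixed, restoring one coordinate of $\hat\xi$ thus increases the $p$-th power of the cost by at most $4\beta^{p-2}s^2$. Since $C_\omega\ge|x_0|\ge1/8$, inequalities (3) and (4) give
$$\Gamma\le C_\omega(\hat\xi)\le C_\omega(\xi')+\mu|\mathcal O|/2\le c(x,z)+\mu/8+\mu|\mathcal O|/2.$$
This is (B). ∎

### A.4 The $1$-Norm

Under $c_1$, moving the digits of a gadget is no longer negligible. We use a chain of gadgets, in which the movement required at one level also sets the digits for the next.

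**Construction.** Define
$$k_0=1000,\qquad k_{l+1}=k_l^2,\qquad\theta_0=\frac18,\qquad\theta_{l+1}=\frac{\theta_l}{k_l^6},\qquad\lambda_l=\frac{\theta_l}{2k_l^2}.$$
Let $L$ be the first index with $k_L\ge2\log_2N$, so that $k_L=O(\log^2N)$. We have $\theta_{l+1}\ge k_l^{-12}/8$, and hence $2^{k_l}\theta_{l+1}\ge2^{k_l/2}$.

For $0\le l\le L$, block $l$ has $k_l+1$ coordinates. Block $L+1$ is $(z^+,z^-)$. Let $\Sigma_l$ be the sum of block $l$. The anchor is $\Sigma_0\ge0$.

For $0\le l\le L$, gadget $l$ rounds $\Sigma_{l+1}$, using the first $k_l$ coordinates of block $l$ as its digits. It has spacing $\lambda_l$, period $\theta_{l+1}$ and window $k_l$, and each of its hyperplanes has weight $2\theta_{l+1}$. Its mass is at most $176/k_l^2$. The gadgets therefore have total mass below $1/4$, and they contain $\mathrm{polylog}(N)$ hyperplanes. Set
$$s=\frac{\theta_{L+1}}{2Nk_{L+1}}=\tilde\Theta(1/N).$$

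Write $\Delta_0=|\Sigma_0(x)|$, and $\Delta_l=\mathrm{dist}(\Sigma_l(x),\theta_l\mathbb Z)$ for $1\le l\le L+1$. Let $X$ consist of the agents for which:

- $\Sigma_0(x)\in[-1/4,-1/8]$ and $\|y(x)\|_\infty\le R$;
- $\Delta_l\ge\theta_l/k_l$ for every $l$;
- the hypotheses of Claim A.1 hold for every gadget.

These conditions split over the blocks, which are independent. Those on block $0$ hold with a fixed positive probability. For $l\ge1$, unimodality of the Gaussian density gives $\Pr[\Delta_l<\theta_l/k_l]\le3/k_l$. By Gaussian tail bounds, the size conditions fail with probability at most $1/k_l$, plus $o(1)$ in the last block. Since $\sum_l4/k_l<1/2$, the measure of $X$ is bounded below by an absolute constant.

**Property (A).** Fix $x\in X$, and put $\Gamma=\sum_l\Delta_l\le1/2$ and $W=F_{\max}-\Gamma$. Move $\Sigma_0$ to $0$, and move every other $\Sigma_l$ to a nearest multiple of $\theta_l$.

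In block $l\le L$, set the digits by Claim A.1, moving them in the same direction as $\Sigma_l$. They move by at most $2k_l\lambda_l\le\Delta_l$ in total, and the spare coordinate supplies the remainder. In the last block, take all $t_i$ equal. Then $|t_i|=\Delta_{L+1}/(2N)\ge s\ge|\xi_i|$, so all coordinates again move in one direction. Each block $l$ therefore costs exactly $\Delta_l$, which proves (A).

**Property (B).** A point that fails the anchor loses at least $1/2\ge\Gamma$. Suppose instead that it passes the anchor and first fails gadget $l$. It then pays at least $\Delta_0+\dots+\Delta_l$, and loses at least $2\theta_{l+1}\ge\Delta_{l+1}+\dots+\Delta_{L+1}$. Finally, a point that passes the anchor and satisfies all gadgets pays at least $\Gamma$. In every case $F(z)-c(x,z)\le W$. This proves (B) and completes the proof of Lemma 3.2. ∎
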